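\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tp}{\mathrm{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Plt}{\mathcal{P}_{\mathrm{lt}}}
\newcommand{\Pid}{\mathcal{P}_{\mathrm{id}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Identifiability of Noise Covariances for LTI Systems with
Unknown Inputs and Lighter-than-Gaussian Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal filters for linear time-invariant (LTI) systems with arbitrary unknown
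inputs require the process and measurement noise covariances $Q$ and $R$. For
the single-step measurement difference approach with an output matrix of full
column rank, Kong et al.\ gave necessary conditions for identifying $Q$ and $R$
jointly. This paper gives necessary and sufficient conditions, with no rank or
detectability assumption on the system. More specifically, (i) we characterize
identifiability from single-step correlations by three rank conditions, for
arbitrary uncorrelated white noises; (ii) for any number of steps, we determine
exactly which changes of $(Q,R)$ can leave the law of the measurement difference
unchanged, when the noises are independent i.i.d.\ sequences that both have
tails lighter than Gaussian, or are both infinitely divisible without Gaussian
part; (iii) for such noises with tail exponent $\rho\in(2,\infty]$, we show that
the minimax error of every nonzero linear functional of $(Q,R)$ from $N$ samples
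has order $N^{-1/2}$, $(\log N)^{-(1-2/\rho)}$ or $1$, and we decide which case
occurs. As a consequence, for generic systems with $n\ge 2$ states, two outputs,
one unknown input and $\lfloor (n+1)/2\rfloor$ process noise components, all of
the more than $n^{2}/8$ covariance parameters are identifiable in these noise
classes, whereas correlations determine at most $n+1$ combinations of them.
\end{abstract}

\section{Introduction}

Faults, attacks and unmodeled forces are often described as unknown inputs,
about which nothing is assumed. Hautus \cite{Hautus} showed that strong
detectability is the condition under which the state can be estimated in their
presence. Minimum variance filters are available for the stochastic case
\cite{Gillijns}, \cite{Yong}. These filters are computed from the process and
measurement noise covariances $Q$ and $R$, which in practice must be obtained
from data.

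Without unknown inputs, noise covariance estimation is well developed
\cite{Survey}. The correlation methods include autocovariance least-squares
\cite{Odelson}, \cite{Rajamani} and the measurement difference method, which
also estimates higher noise moments \cite{Kost23}. The former method was
examined under unknown inputs in \cite{KongALS}.

The closest work to ours is that of Kong, Sukkarieh, Arnold, Chen, Mu and Zheng
\cite{Kong}. They use a single-step measurement difference and assume that the
output matrix has full column rank. They obtain necessary and sufficient
conditions for identifying $Q$ when $R$ is known, but only necessary conditions,
in general, for identifying $(Q,R)$ jointly or $R$ when $Q$ is known. They leave
the multi-step case open. Kost et al.\ \cite{Kost25} have since extended the
method to multi-step differences for unobservable and time-varying systems with
unknown inputs. Their estimator requires a matrix of Kronecker products to have
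full column rank, and this rank is evaluated numerically. Both works identify
$Q$ and $R$ from second moments only.

It is natural to ask whether the measurement differences determine more about
$Q$ and $R$ than their second moments do. We answer this question exactly for
two large classes of non-Gaussian noises. The answer is an explicit subspace
$\cN$. It is generated by the noise directions that leave no trace in the
measurement difference, and by the pairs of directions that leave the same trace
up to a delay. The results are as follows.

(i) For a single step and any uncorrelated white noises, three rank conditions
are necessary and sufficient for joint identifiability by correlation. The first
alone characterizes identifiability of $R$ when $Q$ is known
(Theorem~\ref{thm:single}). This completes Propositions~2 and~4 of \cite{Kong}.

(ii) Our main result, Theorem~\ref{thm:main}, covers every system and any number
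of steps. Let the noises be independent i.i.d.\ sequences, either both with
tails lighter than Gaussian or both infinitely divisible without Gaussian part.
Then the covariance changes that the measurement difference can fail to detect
are precisely the elements of $\cN$.

(iii) Under a uniform bound on the lighter-than-Gaussian tails, we find the
minimax rate for every linear functional of $(Q,R)$. When the number of steps
equals the state dimension and all decoupled combinations are used, no estimator
based on the raw outputs has a better rate uniformly over the inputs
(Theorem~\ref{thm:rate}).

(iv) For generic systems with more outputs than unknown inputs, and at least as
many states as unknown inputs, $\cN=\{0\}$ is equivalent to three linear
inequalities in the dimensions (Theorem~\ref{thm:generic}). With only two
outputs, the number of identifiable parameters can then grow quadratically with
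the state dimension, while for correlations it grows at most linearly.

Several ideas in the proofs come from earlier work. That non-Gaussianity can
restore identifiability goes back to Reiers{\o}l \cite{Reiersol}. Eliminating
independent summands by differencing a log-characteristic function is classical
\cite{Khatri}, \cite{KLR}; see also \cite{Szekely}, \cite{Bonhomme} for known
linear mixtures of independent variables. When the summands lie in subspaces
with trivial pairwise intersections, that argument determines each of them up to
a polynomial in the exponent. Tails lighter than Gaussian were used to obtain
identifiability in deconvolution in \cite{Gassiat}, and logarithmic rates for an
unknown Gaussian variance appear in \cite{Matias}. The new step here is the
inversion formula of Lemma~\ref{lem:inv}. It allows arbitrary intersections
among the subspaces, and its error bound yields the optimal rates.

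Section II introduces the model and the problem. Section III contains the
results, Section IV gives examples, and Section V concludes.

\textbf{Notation:} $X^{\tp}$, $X^{\dagger}$ and $\im X$ are the transpose,
pseudoinverse and range of $X$, and $\col(\cdot)$ stacks its arguments
vertically. $\mathbf{S}^{n}$ is the space of real symmetric $n\times n$
matrices, $|\cdot|$ is the Euclidean or Frobenius norm, and $e_i$ is the $i$th
unit vector. The letter $c$ denotes positive constants that may change from line
to line and do not depend on the noise laws, the sample size $N$ or the scale
$T$. We write $a_N\asymp b_N$ if $a_N/b_N$ is bounded away from $0$ and $\infty$
for large $N$.

\section{Preliminaries and Problem Statement}

Consider the system
\begin{equation}
x_{k+1}=Ax_k+Bd_k+Gw_k,\qquad y_k=Cx_k+Dd_k+v_k,\qquad k\ge 0,
\label{plant}
\end{equation}
with state $x_k\in\mathbf{R}^n$, unknown input $d_k\in\mathbf{R}^q$ and output
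$y_k\in\mathbf{R}^p$. The noises $w_k\in\mathbf{R}^g$ and $v_k\in\mathbf{R}^p$
are zero-mean, white and mutually uncorrelated, with covariances $Q$ and $R$.
Here $n,p,g\ge1$, and $A,B,C,D,G$ are known but otherwise arbitrary. Nothing is
assumed about $x_0$ and $d_k$; in particular, they may depend on the noises.

Let $\Phi_L$ be the matrix that maps $\col(x_0,d_0,\dots,d_L)$ to
$\col(y_0,\dots,y_L)$ in the absence of noise. Let $L\ge1$, and let
$K_0,\dots,K_L\in\mathbf{R}^{r\times p}$ satisfy the decoupling condition
\begin{equation}
[\,K_0\ \cdots\ K_L\,]\,\Phi_L=0 .
\label{decouple}
\end{equation}
This is a parity relation \cite{Chow}, as also used in \cite{Kost25}. The
associated \emph{$L$-step measurement difference} is
\begin{equation}
z_k=\sum_{i=0}^{L}K_iy_{k+i}
=\sum_{i=0}^{L}\left(F_iw_{k+i}+K_iv_{k+i}\right),\qquad
F_i=\sum_{j=i+1}^{L}K_jCA^{j-i-1}G .
\label{diff}
\end{equation}
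The difference in \cite{Kong} is the special case $L=1$, $\rank C=n$, $K_1=K$,
$K_0=-KCAC^{\dagger}$.

We call the difference \emph{maximal} if $L=n$ and the rows of
$[\,K_0\ \cdots\ K_n\,]$ span the left null space of $\Phi_n$. The next lemma is
a form of the standard fact that the lag of a system is at most its order
\cite{Willems}. It implies that every measurement difference is a linear
function of consecutive values of the maximal one.

\begin{lemma}
\label{lem:max}
For the maximal difference and $N\ge1$, a vector $\col(y_0,\dots,y_{N+n-1})$
gives $z_0=\dots=z_{N-1}=0$ if and only if it belongs to $\im\Phi_{N+n-1}$.
\end{lemma}

\begin{proof}
The ``if'' part and the case $N=1$ follow from the definition. Let
$\mathcal{V}_i$ be the set of states from which some input keeps the noise-free
output at zero for $i$ steps. Then $\mathcal{V}_0=\mathbf{R}^n$ and
\[
\mathcal{V}_{i+1}=\{x:\ Ax+Bd\in\mathcal{V}_i,\ Cx+Dd=0\text{ for some }d\}.
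\]
These subspaces decrease and are constant once two consecutive ones agree, so
$\mathcal{V}_n=\mathcal{V}_{n+1}$.

Suppose that $y_0,\dots,y_{t+n-1}$ is produced by a noise-free trajectory with
state $x_t$ at time $t$, and that $z_t=0$. Then $y_t,\dots,y_{t+n}$ is produced
from some state $\tilde x$, and $x_t-\tilde x\in\mathcal{V}_n=\mathcal{V}_{n+1}$.
By superposition, $y_t,\dots,y_{t+n}$ can also be produced from $x_t$. The claim
follows by induction on $t$.
\end{proof}

The autocovariances of $z_k$ vanish beyond lag $L$, and
\begin{equation}
S_j=E(z_{k+j}z_k^{\tp})
=\sum_{i=0}^{L-j}\left(F_iQF_{i+j}^{\tp}+K_iRK_{i+j}^{\tp}\right),
\qquad 0\le j\le L .
\label{autocov}
\end{equation}
Let $\cK\subseteq\mathbf{S}^g\times\mathbf{S}^p$ be the kernel of the linear map
$(Q,R)\mapsto(S_0,\dots,S_L)$. Every symmetric matrix is a difference of
positive definite ones. Hence $\cK$ is the set of covariance changes that
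correlations cannot detect.

To go beyond correlations, we use two classes of zero-mean laws with finite
variance:
\begin{itemize}
\item $\Plt$ consists of the laws with tails lighter than Gaussian, in the sense
that $E\exp(t|\xi|^2)<\infty$ for all $t>0$. It contains all bounded zero-mean
laws.
\item $\Pid$ consists of the infinitely divisible laws without Gaussian part. It
contains, for example, the Laplace laws and the centered compound Poisson laws
with finite variance.
\end{itemize}
A \emph{noise model in a class $\cP$} is a pair of independent i.i.d.\ sequences
$(w_k)$, $(v_k)$ whose marginal laws both belong to $\cP$. The components within
$w_k$, or within $v_k$, may be dependent in any way. Let $\cD(\cP)$ be the set
of all differences $(Q-Q',R-R')$ between two noise models in $\cP$ that give the
process $(z_k)$ the same law.

We say that $(Q,R)$ is \emph{jointly identifiable in $\cP$} if
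$\cD(\cP)=\{0\}$. We say that $Q$ is \emph{identifiable in $\cP$ when $R$ is
known} if $\cD(\cP)$ has no nonzero element of the form $(\Delta,0)$, and
similarly for $R$. Identifiability \emph{by correlation} is defined in the same
way with $\cK$ in place of $\cD(\cP)$.

\begin{problem}
\label{problem}
Given system (\ref{plant}) and a difference (\ref{diff}), determine (i) when $Q$
and $R$ are jointly identifiable; (ii) when either is identifiable if the other
is known; (iii) how accurately they can be estimated from $N$ samples.
\end{problem}

\section{Identifiability of Q/R Using Single-step and Multi-step Measurement
Differences}

We first describe the covariance changes that cannot be detected in either noise
class. We then show that there are no others, and study the rates of estimation
and the generic case.

\subsection{Covariance changes that cannot be detected}

Index the two noise channels by $\alpha\in\{w,v\}$. Put
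\[
\Gamma_{w,i}=F_i,\quad \Gamma_{v,i}=K_i,\quad
\Gamma_\alpha(\lambda)=\sum_{i=0}^{L}\Gamma_{\alpha,i}\lambda^i,\quad
\iota_w(X)=(X,0),\quad \iota_v(X)=(0,X).
\]
The polynomial $\Gamma_\alpha(\lambda)a$ records the trace left in $(z_k)$ by an
impulse $a$ in channel $\alpha$. Two impulses leave the same trace up to a delay
if
\begin{equation}
\Gamma_\alpha(\lambda)a\equiv\lambda^{\delta}\,\Gamma_\beta(\lambda)b,
\qquad \alpha,\beta\in\{w,v\},\quad 0\le\delta\le L .
\label{delay}
\end{equation}
Define $\cN\subseteq\mathbf{S}^g\times\mathbf{S}^p$ as the linear span of
\begin{subequations}
\begin{align}
&\iota_\alpha(ab^{\tp}+ba^{\tp}),
&&\text{where }\Gamma_\alpha(\lambda)a\equiv0\text{ and }b\text{ is arbitrary},
\label{gen1}\\
&\iota_\alpha(aa^{\tp})-\iota_\beta(bb^{\tp}),
&&\text{where (\ref{delay}) holds for some }\delta .
\label{gen2}
\end{align}
\end{subequations}
Relation (\ref{delay}) says that $\col(a,-b)$ is in the null space of
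\[
W_{\alpha\beta\delta}=\big[\,\col(\Gamma_{\alpha,0},\dots,\Gamma_{\alpha,L},0)
\quad \col(0,\Gamma_{\beta,0},\dots,\Gamma_{\beta,L})\,\big],
\]
where each zero block has $r\delta$ rows. Thus $\cN$ is computed from the null
spaces of matrices with at most $2\max\{g,p\}$ columns.

\begin{proposition}
\label{prop:N}
The following statements hold:

(i) $\cN$ is contained in $\cD(\Plt)$, in $\cD(\Pid)$ and in $\cK$, and each of
its elements is realized by two bounded noise models;

(ii) $\cN=\{0\}$ if and only if
\begin{equation}
W_{\alpha\beta\delta}\text{ has full column rank whenever }
\alpha\ne\beta\text{ or }\delta\ne0 .
\label{ranktest}
\end{equation}
\end{proposition}

\begin{proof}
(i) Each of $\Plt$, $\Pid$ and the class of bounded zero-mean laws is closed
under linear maps and independent sums. Adding, rescaling and interchanging
noise models shows that $\cD$ of each class is a subspace. It therefore suffices
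to realize the generators.

Let $(\eta_k)$ be a scalar i.i.d.\ sequence of unit variance in the class. For
(\ref{gen1}), the noises $(b+a/2)\eta_k$ and $(b-a/2)\eta_k$ in channel $\alpha$
give the same $z_k$. For (\ref{gen2}), the noise $a\eta_k$ in channel $\alpha$
gives $z_k=\sum_i\Gamma_{\beta,i}b\,\eta_{k+i+\delta}$. This process has the
same law as the one given by $b\eta_k$ in channel $\beta$. In each model the
other channel is set to zero. Equal laws have equal autocovariances, so
$\cN\subseteq\cK$.

(ii) Under (\ref{ranktest}), $\Gamma_\alpha(\lambda)a\equiv0$ forces $a=0$, and
(\ref{delay}) has nonzero solutions only for $\alpha=\beta$, $\delta=0$, $a=b$.
All generators then vanish.

Conversely, let (\ref{delay}) hold with $(a,b)\neq0$ and with $\alpha\ne\beta$
or $\delta\ne0$. If both sides of (\ref{delay}) vanish, then
$\iota_\alpha(aa^{\tp})$ and $\iota_\beta(bb^{\tp})$ belong to $\cN$, and one of
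them is nonzero. Otherwise $a$ and $b$ are nonzero, and (\ref{gen2}) can vanish
only if $\alpha=\beta$ and $b=\pm a$. This would give
$(1\mp\lambda^\delta)\Gamma_\alpha(\lambda)a\equiv0$ with $\delta\ge1$, a
contradiction.
\end{proof}

\subsection{Identifiability analysis for single-step correlations}

For $L=1$ we have $F_0=K_1CG$ and $F_1=0$. The necessary conditions for joint
identifiability in \cite[Prop.~2]{Kong} read $\rank\col(K_0,K_1)=p$ and
$\rank F_0=g$. The exact conditions are as follows.

\begin{theorem}
\label{thm:single}
Let $L=1$. The following statements hold:

(i) $(Q,R)$ is jointly identifiable by correlation if and only if
\begin{equation}
\rank\begin{bmatrix}K_0&0\\K_1&K_0\\0&K_1\end{bmatrix}=2p,\qquad
\rank\begin{bmatrix}F_0&K_0\\0&K_1\end{bmatrix}=g+p,\qquad
\rank\begin{bmatrix}0&K_0\\F_0&K_1\end{bmatrix}=g+p;
\label{three}
\end{equation}

(ii) $R$ is identifiable by correlation when $Q$ is known if and only if the
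first condition in (\ref{three}) holds;

(iii) $Q$ is identifiable by correlation when $R$ is known if and only if
$\rank F_0=g$.
\end{theorem}

\begin{proof}
(i) Up to zero rows and the order of the columns, the matrices in (\ref{three})
are $W_{vv1}$, $W_{wv0}$ and $W_{vw1}$. Necessity follows from
Proposition~\ref{prop:N}.

For sufficiency, put $\mathcal{W}_0=K_0\ker K_1$, $\mathcal{W}_1=K_1\ker K_0$
and $\mathcal{W}_2=\im F_0$. The first condition in (\ref{three}) implies that
$\col(K_0,K_1)$ is injective and $\mathcal{W}_0\cap\mathcal{W}_1=\{0\}$. The
other two imply that $F_0$ is injective and
$\mathcal{W}_2\cap\mathcal{W}_0=\mathcal{W}_2\cap\mathcal{W}_1=\{0\}$. Let
$(\Delta_Q,\Delta_R)\in\cK$, and set
\[
X_0=K_0\Delta_RK_0^{\tp},\qquad X_1=K_1\Delta_RK_1^{\tp},\qquad
X_2=F_0\Delta_QF_0^{\tp}.
\]
By (\ref{autocov}) and symmetry, $X_0+X_1+X_2=0$ and
$K_0\Delta_RK_1^{\tp}=K_1\Delta_RK_0^{\tp}=0$. The latter equalities give
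$\im X_0\subseteq\mathcal{W}_0$ and $\im X_1\subseteq\mathcal{W}_1$, and clearly
$\im X_2\subseteq\mathcal{W}_2$.

Let $\{i,j,k\}=\{0,1,2\}$. Choose matrices $Y_j$ and $Y_k$ that are the identity
on $\mathcal{W}_i$ and vanish on $\mathcal{W}_j$ and $\mathcal{W}_k$,
respectively. Then
\[
0=Y_j(X_0+X_1+X_2)Y_k^{\tp}=X_i .
\]
Hence $F_0\Delta_QF_0^{\tp}=0$ and
$\col(K_0,K_1)\Delta_R\col(K_0,K_1)^{\tp}=0$. Injectivity gives $\Delta_Q=0$ and
$\Delta_R=0$.

(ii) If $W_{vv1}$ loses rank, the proof of Proposition~\ref{prop:N}(ii) gives a
nonzero element $(0,\Delta_R)$ of $\cN\subseteq\cK$. Conversely, suppose that
$W_{vv1}$ has full column rank and $(0,\Delta_R)\in\cK$. Then $X_0=-X_1$ has
range in $\mathcal{W}_0\cap\mathcal{W}_1=\{0\}$, and $\Delta_R=0$ as before.

(iii) We have $(\Delta_Q,0)\in\cK$ if and only if $F_0\Delta_QF_0^{\tp}=0$. This
part is in essence \cite[Prop.~3]{Kong}.
\end{proof}

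For one step, therefore, $\cK=\{0\}$ if and only if $\cN=\{0\}$. This
equivalence fails already for $L=2$, as the second example in Section IV shows.

\subsection{Identifiability analysis for any number of steps}

Let $L\ge1$ be arbitrary, and fix one of the two noise classes. For a random
vector $X$, define
\[
\psi_X(\theta)=\log Ee^{\theta^{\tp}X}\ \text{ for }\Plt,\qquad
\psi_X(\theta)=-\log\big|Ee^{\mathrm{i}\theta^{\tp}X}\big|\ \text{ for }\Pid .
\]
This transform is additive over independent sums, and
$\psi_{YX}(\theta)=\psi_X(Y^{\tp}\theta)$ for a matrix $Y$. In the class $\Pid$,
the L\'evy--Khintchine formula \cite{Sato} gives
\begin{equation}
\psi_X(\theta)=\int\big(1-\cos\theta^{\tp}x\big)\,\nu(dx),\qquad
E(XX^{\tp})=\int xx^{\tp}\,\nu(dx),
\label{LK}
\end{equation}
where the L\'evy measure $\nu$ has a finite second moment. In both classes, the
transforms $\psi_w$ and $\psi_v$ of $w_k$ and $v_k$ are twice continuously
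differentiable, with Hessians $Q$ and $R$ at the origin. Put
\[
\gamma(T)=\max_{\alpha\in\{w,v\}}\ \sup_{|\theta|\le T}
|\nabla\psi_\alpha(\theta)| .
\]

To avoid boundary effects, we wrap the time axis around a circle of length
$P=2L+1$. View $u\in\mathbf{R}^{rP}$ as a sequence of blocks
$u_t\in\mathbf{R}^r$ with $t\in\mathbb{Z}_P$. Let
$\Omega=\{w,v\}\times\mathbb{Z}_P$. For $j=(\alpha,\tau)\in\Omega$, define the
matrix $E_j$ by
\[
(E_ja)_{\tau-i}=\Gamma_{\alpha,i}\,a,\qquad 0\le i\le L,
\]
with all other blocks equal to zero. Set
\[
V_j=\im E_j,\qquad \phi_j(\theta)=\psi_\alpha(E_j^{\tp}\theta),\qquad
\Psi=\sum_{j\in\Omega}\phi_j .
\]

Fix an orthonormal basis of each $V_j^{\perp}$. For $T>0$, let $(M_jf)(\theta)$
be the average of $f(\theta+h)$ over the cube of those $h\in V_j^{\perp}$ whose
coordinates lie in $[-T,T]$. If $V_j^\perp=\{0\}$, then $M_j=I$. These operators
commute with each other and with differentiation. In analogy with the analysis
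of variance decomposition \cite{Efron}, define
\[
\cL_J=\prod_{j\in J}M_j\prod_{j\in\Omega\setminus J}(I-M_j),
\qquad J\subseteq\Omega .
\]
Each $\cL_J$ is convolution with a signed measure of total variation at most
$2^{|\Omega|}$, supported in a ball of radius $cT$.

\begin{lemma}
\label{lem:inv}
The following statements hold:

(i) if $\Psi_m$ is the transform of $\col(z_0,\dots,z_{m-1})$, then
\begin{equation}
\Psi(\theta)=\Psi_{2P}(\col(\theta,\theta))-\Psi_P(\theta);
\label{fold}
\end{equation}

(ii) if $\ell$ is a linear functional on $\mathbf{S}^g\times\mathbf{S}^p$ that
vanishes on $\cN$, then there are matrices $\Theta_J$, independent of $T$ and of
the noise laws, such that for all $T>0$,
\begin{equation}
\bigg|\,\ell(Q,R)-\frac1P\sum_{\emptyset\ne J\subseteq\Omega}
\tr\big(\Theta_J\,(\cL_J\nabla^2\Psi)(0)\big)\bigg|
\le\frac{c\,\gamma(cT)}{T}.
\label{inversion}
\end{equation}
\end{lemma}

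\begin{proof}
(i) By (\ref{diff}) and independence,
\[
\Psi_m(\theta)=\sum_{\alpha}\sum_{t=0}^{m+L-1}
\psi_\alpha\Big(\sum_{i=0}^{L}\Gamma_{\alpha,i}^{\tp}\theta_{t-i}\Big),
\]
where $\theta_t=0$ outside $0\le t<m$. Consider this sum for
$\Psi_{2P}(\col(\theta,\theta))$. Its terms with $t<P$ are the terms of
$\Psi_P(\theta)$ with index $t$. Its terms with $t\ge2P$ are the terms of
$\Psi_P(\theta)$ with index $t-P$. The remaining terms, with $P\le t<2P$, are
$\phi_{(\alpha,t-P)}(\theta)$. This proves (\ref{fold}).

(ii) We first construct the matrices $\Theta_J$. Write
$\ell(Q,R)=\tr(\Lambda_wQ)+\tr(\Lambda_vR)$ with $\Lambda_w$, $\Lambda_v$
symmetric, and let $j=(\alpha,\tau)$. Since $\ell$ vanishes on (\ref{gen1}),
$\Lambda_\alpha$ vanishes on $\ker E_j$. Hence
$\Lambda_\alpha=E_j^{\tp}\Theta_jE_j$ with
$\Theta_j=(E_j^{\dagger})^{\tp}\Lambda_\alpha E_j^{\dagger}$, and
\begin{equation}
P\,\ell(Q,R)=\sum_{j\in\Omega}\tr\big(\Theta_j\nabla^2\phi_j(0)\big).
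\label{sumell}
\end{equation}

Let $k=(\beta,\tau')$ and $u=E_ja=E_kb\in V_j\cap V_k$. After interchanging $j$
and $k$ if necessary, $\tau-\tau'\equiv\delta$ modulo $P$ with $0\le\delta\le L$.
For $0\le i\le2L$, the block $u_{\tau-i}$ is the coefficient of $\lambda^i$ in
both $\Gamma_\alpha(\lambda)a$ and $\lambda^\delta\Gamma_\beta(\lambda)b$. Both
polynomials have degree at most $2L$, so (\ref{delay}) holds. Since $\ell$
vanishes on (\ref{gen2}),
\[
u^{\tp}\Theta_ju=a^{\tp}\Lambda_\alpha a=b^{\tp}\Lambda_\beta b
=u^{\tp}\Theta_ku .
\]
For $J\neq\emptyset$, let $\Pi_J$ be the orthogonal projector onto
$U_J=\bigcap_{j\in J}V_j$. By the last identity, the matrix
$\Theta_J=\Pi_J\Theta_j\Pi_J$ is the same for all $j\in J$.

Next we decompose the Hessians. The function $\phi_j$ is invariant under
translations in $V_j^{\perp}$, so $M_j\phi_j=\phi_j$. Thus $\cL_J\phi_j=0$ for
$j\notin J$. Moreover, $\sum_J\cL_J=I$. With
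$H_{J,j}=(\cL_J\nabla^2\phi_j)(0)$, it follows that
\begin{equation}
\nabla^2\phi_j(0)=\sum_{J\ni j}H_{J,j},\qquad
(\cL_J\nabla^2\Psi)(0)=\sum_{j\in J}H_{J,j}.
\label{twosums}
\end{equation}

Finally, we show that $H_{J,j}$ nearly vanishes on $U_J^\perp$. Let $k\in J$,
and let $h$ be one of the chosen basis vectors of $V_k^{\perp}$. Then
$H_{J,j}h=(\cL_J\partial_h\nabla\phi_j)(0)$, and $\cL_J$ contains the factor
$M_k$. In this factor, integrate first in the direction $h$, using
\[
\frac1{2T}\int_{-T}^{T}\partial_h\nabla\phi_j(\theta+th)\,dt
=\frac{\nabla\phi_j(\theta+Th)-\nabla\phi_j(\theta-Th)}{2T}.
\]
The remaining integrations are against a measure of total variation at most
$2^{|\Omega|}$ on a ball of radius $cT$. Hence
$|H_{J,j}h|\le c\gamma(cT)/T$. As $k$ runs over $J$, these vectors $h$ span
$\sum_{k\in J}V_k^{\perp}=U_J^{\perp}$. Thus
$|H_{J,j}(I-\Pi_J)|\le c\gamma(cT)/T$. Since $H_{J,j}$ is symmetric, a bound of
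the same form holds for $H_{J,j}-\Pi_JH_{J,j}\Pi_J$. Therefore
\[
\big|\tr(\Theta_jH_{J,j})-\tr(\Theta_JH_{J,j})\big|\le c\gamma(cT)/T,
\qquad j\in J .
\]
Summing over all pairs $(J,j)$ with $j\in J$, and using (\ref{sumell}) and
(\ref{twosums}), gives (\ref{inversion}).
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Consider any system (\ref{plant}) and any difference (\ref{diff}), and let $\cP$
be $\Plt$ or $\Pid$. Then
\[
\cD(\cP)=\cN .
\]
In particular, the following statements hold in the class $\cP$:

(i) $(Q,R)$ is jointly identifiable if and only if (\ref{ranktest}) holds;

(ii) $Q$ is identifiable when $R$ is known if and only if
$\cN\cap(\mathbf{S}^g\times\{0\})=\{0\}$;

(iii) $R$ is identifiable when $Q$ is known if and only if
$\cN\cap(\{0\}\times\mathbf{S}^p)=\{0\}$;

(iv) a linear functional of $(Q,R)$ is determined by the law of $(z_k)$ if and
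only if it vanishes on $\cN$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:N} gives $\cN\subseteq\cD(\cP)$. For the converse, we
first show that $\gamma(T)=o(T)$ as $T\to\infty$.

In $\Plt$, the inequality $\theta^{\tp}\xi\le t|\xi|^2+|\theta|^2/(4t)$, valid
for all $t>0$, gives $\psi_\alpha(\theta)=o(|\theta|^2)$. The function
$\psi_\alpha$ is convex, and it is nonnegative by Jensen's inequality. Hence
$Te^{\tp}\nabla\psi_\alpha(\theta)\le\psi_\alpha(\theta+Te)$ for every unit
vector $e$, and
\begin{equation}
\gamma(T)\le\frac1T\max_\alpha\sup_{|\theta|\le2T}\psi_\alpha(\theta)=o(T).
\label{convex}
\end{equation}
In $\Pid$, formula (\ref{LK}) gives
\[
\frac1T\sup_{|\theta|\le T}|\nabla\psi_\alpha(\theta)|
\le\int|x|\min\{|x|,1/T\}\,\nu(dx),
\]
which tends to zero by dominated convergence.

Now take two noise models in $\cP$ that give $(z_k)$ the same law. By
(\ref{fold}), they have the same function $\Psi$. Letting $T\to\infty$ in
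(\ref{inversion}) shows that $\ell(Q,R)=\ell(Q',R')$ for every $\ell$ that
vanishes on $\cN$. Thus $(Q-Q',R-R')\in\cN$. Statements (i)--(iv) follow from
the definitions and Proposition~\ref{prop:N}(ii).
\end{proof}

\begin{remark}
The tail condition cannot be relaxed to $E\exp(t|\xi|^2)<\infty$ for \emph{some}
$t>0$. That class contains the Gaussian laws, for which the law of $(z_k)$
depends only on (\ref{autocov}). Its set of undetectable changes is therefore
all of $\cK$, which can be strictly larger than $\cN$.
\end{remark}

\subsection{Rates of estimation}

For $2<\rho<\infty$, let $\cP_\rho$ be the class of zero-mean laws with
$E\exp(|\xi|^{\rho})\le2$. Let $\cP_\infty$ be the class of zero-mean laws with
$|\xi|\le1$. These classes are contained in $\Plt$. For a linear functional
$\ell$, define
\[
\mathcal{R}_N(\ell)=\inf_{\hat\ell}\ \sup\ E\big|\hat\ell-\ell(Q,R)\big|,
\]
where $\hat\ell$ runs over all estimators based on $z_0,\dots,z_{N-1}$ and the
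supremum is over all noise models in $\cP_\rho$.

\begin{theorem}
\label{thm:rate}
Let $2<\rho\le\infty$ and $\ell\neq0$. The following statements hold:

(i) if $\ell$ vanishes on $\cK$, then $\mathcal{R}_N(\ell)\asymp N^{-1/2}$;

(ii) if $\ell$ vanishes on $\cN$ but not on $\cK$, then
$\mathcal{R}_N(\ell)\asymp(\log N)^{-(1-2/\rho)}$;

(iii) if $\ell$ does not vanish on $\cN$, then $\mathcal{R}_N(\ell)\asymp1$;

(iv) for the maximal difference, (i)--(iii) remain true if $\hat\ell$ may be any
function of $y_0,\dots,y_{N+n-1}$ and the supremum also runs over all
deterministic initial states and input sequences.
\end{theorem}

\begin{proof}
All lower bounds use Le Cam's two-point inequality \cite{Tsybakov}. If two
models have values of $\ell$ at distance $s$, and data laws at total variation
distance $\kappa$, then every estimator has mean absolute error at least
$s(1-\kappa)/2$ under one of them. Below, $\varepsilon>0$ is a sufficiently
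small constant.

(i) Here $\ell(Q,R)$ is a linear function of $S_0,\dots,S_L$. The process
$(z_k)$ is $L$-dependent and has uniformly bounded fourth moments. The sample
autocovariances therefore give an error of order $N^{-1/2}$.

For the lower bound, choose $\alpha$ and a unit vector $a$ with
$\ell(\iota_\alpha(aa^{\tp}))\ne0$. Let the only noise be $a\eta_k$ in channel
$\alpha$, where $\eta_k$ is symmetric on $\{0,\pm1/2\}$. Let the probability of
$\eta_k\ne0$ be $1/2$ in one model and $1/2+\varepsilon N^{-1/2}$ in the other.
The values of $\ell$ differ by a constant times $N^{-1/2}$. The Kullback--Leibler
divergence for $N+L$ noise samples is $O(\varepsilon^2)$, so $\kappa\le1/2$ by
Pinsker's inequality.

(ii) We start with the upper bound. Let $\rho'=\rho/(\rho-1)$, with $\rho'=1$ if
$\rho=\infty$. Young's inequality gives
$\psi_\alpha(\theta)\le\log2+|\theta|^{\rho'}$. By (\ref{convex}), the right side
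of (\ref{inversion}) is at most $cT^{\rho'-2}$ for $T\ge1$.

By (\ref{fold}), it remains to estimate $\nabla^2\Psi_m(\theta)$ for
$m\in\{P,2P\}$ and $|\theta|\le cT$. Put $X_k=\col(z_k,\dots,z_{k+m-1})$. Then
\begin{equation}
\nabla^2\Psi_m(\theta)=\frac{\mu_2}{\mu_0}
-\frac{\mu_1}{\mu_0}\Big(\frac{\mu_1}{\mu_0}\Big)^{\tp},
\label{hess}
\end{equation}
where $\mu_0$, $\mu_1$ and $\mu_2$ are the expectations of $e^{\theta^{\tp}X_k}$,
$X_ke^{\theta^{\tp}X_k}$ and $X_kX_k^{\tp}e^{\theta^{\tp}X_k}$. Let $\hat\mu_i$
be the corresponding sample means over $0\le k\le N-m$. The sequence $(X_k)$ is
$(m+L)$-dependent, $E|X_k|^8\le c$, and
$Ee^{4\theta^{\tp}X_k}\le\exp(cT^{\rho'})$. The Cauchy--Schwarz inequality gives
\[
|\mu_i|\le\exp(cT^{\rho'}),\qquad
E|\hat\mu_i-\mu_i|^2\le\exp(cT^{\rho'})/N .
\]
Set $\tilde\mu_0=\max\{\hat\mu_0,1\}$. Since $\mu_0\ge1$,
\[
\big|\hat\mu_i/\tilde\mu_0-\mu_i/\mu_0\big|
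\le|\hat\mu_i-\mu_i|+|\mu_i|\,|\hat\mu_0-\mu_0|,\qquad i=1,2 .
\]
Both ratios are thus estimated with mean square error at most
$\exp(cT^{\rho'})/N$. Substituting them in (\ref{hess}) gives a mean absolute
error of at most $\exp(cT^{\rho'})N^{-1/2}$, uniformly in $|\theta|\le cT$.

Let $\hat\ell$ be obtained by inserting these estimates, through (\ref{fold}),
in the approximation of $\ell(Q,R)$ in (\ref{inversion}). The measures defining
$\cL_J$ have bounded total variation, so Fubini's theorem gives
\[
E\big|\hat\ell-\ell(Q,R)\big|\le cT^{\rho'-2}+\exp(cT^{\rho'})N^{-1/2}.
\]
Choose $T=(\varepsilon\log N)^{1/\rho'}$. The second term is at most $N^{-1/4}$,
and the first has order $(\log N)^{-(1-2/\rho)}$.

For the lower bound, take $(\Delta_Q,\Delta_R)\in\cK$ on which $\ell$ is nonzero,
with $|\Delta_Q|,|\Delta_R|\le1/2$. The two Gaussian noise models with
covariances $(I,I)\pm(\Delta_Q,\Delta_R)$ give $(z_k)$ the same law. Each of
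their noise vectors $\xi$ satisfies $E\exp(|\xi|^2/6)\le c$. Hence the event
$|\xi|^2>12\log N$ has probability at most $cN^{-2}$.

Condition every noise vector on $|\xi|^2\le12\log N$, and multiply it by
$\sigma$, where
\[
\sigma^2=\varepsilon\,(12\log N)^{2/\rho-1}.
\]
The resulting noises are symmetric. They satisfy
$|\sigma\xi|^{\rho}\le\varepsilon^{\rho/2}|\xi|^2$ if $\rho<\infty$, and
$|\sigma\xi|^2\le\varepsilon$ if $\rho=\infty$. For small $\varepsilon$ and
large $N$, both models therefore lie in $\cP_\rho$. The data depend on at most
$2(N+L)$ noise vectors, so $\kappa\le c/N$. Conditioning changes the covariance
of $\xi$ by $o(1)$. The values of $\ell$ thus differ by
$\sigma^2(2|\ell(\Delta_Q,\Delta_R)|+o(1))$, which proves the bound.

(iii) By Proposition~\ref{prop:N}(i), two bounded noise models give $(z_k)$ the
same law and have different values of $\ell$. After a common rescaling they lie
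in $\cP_\rho$, which proves the lower bound. The upper bound holds because
$\ell(Q,R)$ is bounded on $\cP_\rho$.

(iv) The upper bounds remain valid, because $z_k$ does not depend on the initial
state or the inputs. For the lower bounds, write the stacked outputs as
$y=\Phi u+e$. Here $\Phi=\Phi_{N+n-1}$, the vector $u$ collects $x_0$ and the
inputs, and $e$ is the response to the noises. Let $\Pi$ be the orthogonal
projector onto $(\im\Phi)^{\perp}$. By Lemma~\ref{lem:max}, $\Pi e$ is a fixed
linear function of $z_0,\dots,z_{N-1}$.

The supremum of the risk over $u$ is at least its average over a centered
Gaussian $u$ with covariance $t^2I$, independent of the noises. Given $e$, the
vector $(I-\Pi)e$ is a fixed shift within $\im\Phi$. By dominated convergence,
the total variation distance between the laws of $y$ and of $\Phi u+\Pi e$ tends
to zero as $t\to\infty$. For each pair of models used above, the distance between
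the two laws of $y$ therefore has upper limit at most $\kappa$. The same lower
bounds follow.
\end{proof}

\subsection{Joint identifiability for generic systems}

We next show that (\ref{ranktest}) holds for almost all systems in a large range
of dimensions.

\begin{theorem}
\label{thm:generic}
Let $p>q$ and $n\ge q$. Fix any $D\in\mathbf{R}^{p\times q}$, and put
$\bar n=n-q+\rank D$. For Lebesgue-almost all $(A,B,C,G)$, the pair $(Q,R)$ is
jointly identifiable in $\Plt$ (or in $\Pid$) from the maximal difference if and
only if
\begin{equation}
\bar n\ge\max\{2q,\ g+q,\ 2g+q-p\}.
\label{dims}
\end{equation}
\end{theorem}

\begin{proof}
Call a deterministic noise signal on $0\le t\le4n$ \emph{hidden} if some initial
state and input make the output vanish on that interval. By Lemma~\ref{lem:max},
(\ref{delay}) holds exactly when the following signal is hidden: the impulse
$-b$ in channel $\beta$ at time $n$, plus the impulse $a$ in channel $\alpha$ at
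time $n+\delta$. By Theorem~\ref{thm:main}, we must decide whether such a signal
can be hidden with $(a,b)\ne0$ and with $\alpha\ne\beta$ or $\delta\ne0$.

We first eliminate the input. Let $q_0=\rank D$, and choose coordinates in which
$D=\diag(I_{q_0},0)$. Split $d=\col(d^1,d^2)$ and $B=[\,B_1\ B_2\,]$
accordingly. Split $v=\col(v^1,v^2,v^3)$ and $C=\col(C_1,C_2,C_3)$ into blocks of
$q_0$, $q-q_0$ and $p-q$ rows. For almost all $(B_2,C)$, the matrices
$\col(C_2,C_3)$ and $\col(C_2,C_3)B_2$ have full rank. We can then change
coordinates in the last $p-q_0$ outputs and in the state $x=\col(x^1,\bar x)$,
$\bar x\in\mathbf{R}^{\bar n}$, so that
\[
B_2=\col(I,0),\qquad C_2=[\,I\ \ 0\,],\qquad C_3=[\,0\ \ \bar C\,],\qquad
\rank\bar C=\min\{p-q,\bar n\}.
\]
The first two output blocks vanish exactly when $d^1_t=-C_1x_t-v^1_t$ and
$x^1_t=-v^2_t$. The latter can always be enforced through $x^1_0$ and $d^2$. With
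$u=\col(v^1,v^2)$, a signal is therefore hidden if and only if the equations
\begin{equation}
\bar x_{t+1}=\bar A\bar x_t+\bar Bu_t+\bar Gw_t,\qquad
0=\bar C\bar x_t+v^3_t
\label{reduced}
\end{equation}
have a solution. Here $[\,A_{21}\ \bar A\,]$, $B_{21}$ and $\bar G$ are the last
$\bar n$ rows of $A-B_1C_1$, $B_1$ and $G$, and $\bar B=-[\,B_{21}\ A_{21}\,]$.
For fixed $(B_2,C)$, the linear map $(A,B_1,G)\mapsto(\bar A,\bar B,\bar G)$ is
surjective. By Fubini's theorem, it suffices to treat almost all
$(\bar A,\bar B,\bar G)$.

Consider, for $1\le\delta\le n$, the matrices
\begin{equation}
[\,\bar G\ \ \bar B\,],\quad
[\,\bar A^\delta\bar G\ \ \bar B\,],\quad
[\,\bar A^\delta\bar B\ \ \bar G\,],\quad
[\,\bar A^\delta\bar B\ \ \bar B\,],\quad
\begin{bmatrix}\bar A^\delta\bar G&\bar G\\ \bar C\bar G&0\end{bmatrix}.
\label{five}
\end{equation}
If (\ref{dims}) fails, then the first, fourth or fifth matrix, with $\delta=1$,
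has more columns than rows. A null vector defines a nonzero pair $(w_n,u_n)$,
$(u_n,u_{n+1})$ or $(w_n,w_{n+1})$, respectively. In the second case, also set
$v^3_{n+1}=-\bar C\bar Bu_n$. In each case (\ref{reduced}) holds with
$\bar x_0=0$, so the signal is hidden.

Now assume (\ref{dims}). Since $\bar C\ne0$, the pair $(\bar A,\bar C)$ is
observable for almost all $\bar A$. We claim that the matrices (\ref{five}) are
injective almost everywhere. Their minors are polynomials, so one instance of
each suffices. The image of $\bar A\mapsto\bar A^\delta$ contains a neighborhood
of $I$, so we may replace $\bar A^\delta$ by an arbitrary matrix $Y$. The first
four cases then follow from $g+q\le\bar n$ and $2q\le\bar n$. For the fifth,
choose $\bar G$ injective with $\rank\bar C\bar G=\min\{g,p-q\}$. Then
\[
\dim\ker(\bar C\bar G)=\max\{g+q-p,0\}\le\bar n-g .
\]
We can thus choose $Y$ to map $\bar G\ker(\bar C\bar G)$ injectively into a
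complement of $\im\bar G$. This proves the claim.

Suppose that a two-impulse signal as above is hidden. By observability, the state
in (\ref{reduced}) vanishes for $t\le n$ and at $t=n+\delta+1$. If $\delta=0$,
this gives $\bar Gw_n+\bar Bu_n=0$. If $\delta\ge1$, it gives
\[
\bar A^\delta(\bar Gw_n+\bar Bu_n)+\bar Gw_{n+\delta}+\bar Bu_{n+\delta}=0,
\]
with only one channel active at each of the two times. If both impulses are in
$w$, the output equation at time $n+1$ also gives $\bar C\bar Gw_n=0$. In every
case, injectivity of the relevant matrix in (\ref{five}) gives $w\equiv0$ and
$u\equiv0$. Then $\bar x\equiv0$ and $v^3\equiv0$, so $(a,b)=0$.
\end{proof}

\begin{remark}
\label{rem:gap}
Let $q=1$, $p=2$, $D\ne0$ and $n\ge2$. For almost all systems, the pair
$(\bar A,\bar C)$ in (\ref{reduced}) is observable, with $n$ states and one
output. Hence $\Phi_L$ has full row rank for $L<n$, so no difference with fewer
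than $n$ steps is nonzero. Moreover, the $(2n+2)\times(2n+1)$ matrix $\Phi_n$ is
injective, so the maximal difference can be taken scalar. By
Lemma~\ref{lem:max} and (\ref{autocov}), the correlations of all measurement
differences together determine at most $n+1$ independent linear combinations of
the entries of $Q$ and $R$. On the other hand, (\ref{dims}) holds for
$g=\lfloor(n+1)/2\rfloor$. All $g(g+1)/2+3>n^2/8$ parameters are then
identifiable in $\Plt$ and in $\Pid$.
\end{remark}

\section{Numerical Examples}

The following examples can be verified by hand. First, consider
\[
A=\begin{bmatrix}2&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
B=e_2,\qquad C=I_3,\qquad D=e_1,\qquad G=e_2+e_3 .
\]
The matrices $K_1=[\,e_2\ e_3\,]^{\tp}$ and $K_0=-K_1A$ satisfy
(\ref{decouple}), and give a single-step difference of the form used in
\cite{Kong}. The conditions (\ref{three}) hold. Indeed,
\[
S_0=\begin{bmatrix}Q+R_{11}+R_{22}&Q+R_{12}+R_{23}\\
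Q+R_{12}+R_{23}&Q+R_{22}+R_{33}\end{bmatrix},\qquad
S_1=-\begin{bmatrix}R_{12}&R_{13}\\R_{22}&R_{23}\end{bmatrix}
\]
determine all seven parameters. If $G$ is replaced by $e_2$, both necessary
conditions of \cite[Prop.~2]{Kong} still hold. However,
$\Gamma_w(\lambda)\equiv-\Gamma_v(\lambda)e_1$, so
$(1,-e_1e_1^{\tp})\in\cN$, and $Q$ cannot be separated from $R_{11}$. Those
necessary conditions are therefore not sufficient.

This system has an invariant zero at $2$, with state direction $e_1$ and input
$-1$. It is not strongly detectable, so joint identifiability does not require
strong detectability. Theorem~1 of \cite{Kong} derives strong detectability from
decoupling. In the present case, its proof uses that
$H=[\,C(B-AC^{\dagger}D)\ \ D\,]$ has full column rank, whereas a nonzero $K$
with $KH=0$ exists whenever $\rank H<p$. Here $H=[\,-2e_1\ \ e_1\,]$. That
theorem should thus be read with the rank conditions of \cite[Prop.~1]{Kong} as
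hypotheses.

Second, consider
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\1\end{bmatrix},\quad
C=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
D=\begin{bmatrix}1\\0\end{bmatrix},\quad
G=\begin{bmatrix}1\\-1\end{bmatrix}.
\]
The maximal difference is $z_k=y_{2,k+2}-y_{1,k+1}-y_{1,k}$, where $y_{i,k}$ is
the $i$th component of $y_k$. We have $\Gamma_w(\lambda)=1-\lambda$,
$\Gamma_v(\lambda)=[\,-1-\lambda\ \ \ \lambda^2\,]$ and
\[
S_0=2Q+2R_{11}+R_{22},\qquad S_1=-Q+R_{11}-R_{12},\qquad S_2=-R_{12}.
\]
Hence $\cK$ is spanned by $(1,\diag(1,-4))$, and correlations do not identify
$Q$, however many steps are used. Comparing coefficients in (\ref{delay}) shows
that (\ref{ranktest}) holds. By Theorem~\ref{thm:main}, $Q$ and $R$ are jointly
identifiable in $\Plt$ and in $\Pid$. For noise models in $\cP_\infty$,
Theorem~\ref{thm:rate} gives the minimax rate $N^{-1/2}$ for $R_{12}$ and
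$Q-R_{11}$, and the minimax rate $1/\log N$ for each of $Q$, $R_{11}$ and
$R_{22}$.

\section{Conclusions}

We have studied the identifiability of noise covariances from measurement
differences for LTI systems with arbitrary unknown inputs. For single-step
correlations, the necessary conditions of \cite{Kong} have been completed to
necessary and sufficient ones (Theorem~\ref{thm:single}). For any number of
steps, and independent i.i.d.\ noises that are both in $\Plt$ or both in $\Pid$,
the undetectable covariance changes form exactly the subspace $\cN$
(Theorem~\ref{thm:main}). Under a uniform lighter-than-Gaussian tail bound, the
functionals that are identifiable but missed by correlations can be estimated at
a logarithmic rate, and no faster (Theorem~\ref{thm:rate}). For generic systems,
the gain in the number of identifiable parameters can be quadratic in the state
dimension (Theorem~\ref{thm:generic} and Remark~\ref{rem:gap}).

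The gain over correlations relies on independence and on the noise class, and it
disappears for Gaussian noises. The estimator in Theorem~\ref{thm:rate} serves to
establish the rate and is not computationally efficient for large $L$. Efficient
estimators, rates in $\Pid$, and the case in which the two noises belong to
different classes are not treated here.

\end{document}
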